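# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DECORRELATED INFERENCE IN HIGH-DIMENSIONAL LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

This paper revisits the quadratic decorrelated inference function estimator of Fang, Ning and Li (*Ann. Statist.* **48** (2020) 2622–2645). Their main theorem gives its limiting distribution when the nuisance parameter is high dimensional and the parameter of interest has fixed or diverging dimension. We give a short, self-contained proof, including the rates of all preliminary Lasso estimators. The proof expands the score at the initial estimator and needs no curvature bound for the criterion, no matrix concentration inequality and no multivariate Berry–Esseen theorem. It also weakens the hypotheses: eight moments replace subexponential tails, and the factors of $\log n$ disappear from the growth condition.

*MSC2020 subject classifications.* Primary 62F12; secondary 62F05, 62J07.

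*Key words and phrases.* Decorrelated score, Lindeberg's method, quadratic inference function.

## 1. Introduction

Repeated measurements on one subject are correlated, and a regression analysis that ignores this can lose efficiency. The generalized estimating equations of Liang and Zeger (1986) account for the correlation through a working matrix. The quadratic inference function of Qu, Lindsay and Li (2000) forms estimating equations for several basis matrices and combines them by the generalized method of moments. Both were designed for a fixed number of covariates.

When the number $d$ of covariates exceeds the sample size $n$, the nuisance parameter must be estimated with a penalty, which introduces bias. For independent observations, Zhang and Zhang (2014) and van de Geer et al. (2014) removed this bias by correcting the Lasso, and Ning and Liu (2017) by decorrelating the score. Fang, Ning and Li (2020), henceforth FNL, carried decorrelation over to longitudinal data with the quadratic decorrelated inference function (QDIF). Their main result, Theorem 2.8, gives the limiting distribution of the QDIF estimator of a $d_0$-dimensional parameter, where $d_0$ may diverge.

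FNL's proof takes the rate of the initial estimator from a modification of van de Geer and Müller (2012). It then passes through seven lemmas (2.6 and 5.1–5.6) and a separate rate theorem. It uses the matrix Bernstein inequality, a curvature bound for a nonconvex criterion and the Berry–Esseen theorem of Bentkus (2003).

We know of no other proof of this theorem. Chernozhukov, Hansen and Spindler (2015) treat a fixed number of orthogonal estimating equations under high-level conditions, which would still have to be verified here. Neykov et al. (2018) and Belloni et al. (2018) study other estimators. So do Xia and Shojaie (2022) and Huey (2025), whose theory for longitudinal data concerns scalar targets and uses sample splitting.

We prove the theorem from three short lemmas. Four things shorten the argument.

1. We expand the score at the initial estimator. There each coordinate of a subject's score is a smooth function of just $2m$ fitted values, where $m$ is the number of visits. The weight matrix is built from the same scores, so one Taylor expansion handles both.
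2. The initial estimator is feasible in the minimization, so the score at the minimizer is small as well. This locates the minimizer with a bound on the Jacobian alone. The curvature bound and the preliminary rate theorem are then unnecessary.
3. One deterministic inequality gives the rates in all the Lasso problems.
4. FNL already assume $d_0^3=o(n)$, and this is enough for elementary tools. A variance computation replaces the matrix Bernstein inequality, and Lindeberg's replacement argument replaces Bentkus's theorem.

Apart from the inequalities of Markov and Chebyshev, we import only Hoeffding's inequality for random signs and the classical scalar central limit theorem. FNL's results on efficiency and false discovery rates are not considered.

The individual devices are known, and our contribution is their arrangement. Orthogonal scores go back to Neyman (1959). Expansion at a preliminary estimator is the usual one-step argument, as in van de Geer et al. (2014), and the comparison of score norms follows Pakes and Pollard (1989). The basic inequality and convex localization for the Lasso are in Bühlmann and van de Geer (2011), and curvature with an $\ell_1^2$ tolerance is in Negahban et al. (2012). Our symmetrization is that of Pollard (1984). The method of Lindeberg (1922) was applied to quadratic forms of growing dimension by Xu, Zhang and Wu (2014) and Pouzo (2015). The final use of the first-order condition is as in FNL. We compare with their published article, and individual estimates below may also occur in its supplement, which we have not consulted.

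*Paper organization.* Section 2 defines the estimator, states the results and compares the hypotheses with those of FNL. Section 3 contains all proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Put $\mathbb E_nM_i=n^{-1}\sum_iM_i$ and $\bar{\mathbb E}M_i=n^{-1}\sum_i\mathbb EM_i$. Limits are taken as $n,d\to\infty$, and the law of the data may depend on $n$. "With high probability" (w.h.p.) means with probability tending to one. For vectors and matrices, $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $\|\cdot\|$. The letter $C$ denotes constants that are uniform in $n$ and in all indices. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $\delta=\sqrt{(\log d)/n}$.

## 2. Decorrelated inference for longitudinal data

### 2.1. The model and the QDIF estimator

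We observe independent pairs $(X_i,Y_i)\in\mathbb R^{m\times d}\times\mathbb R^m$, $i\le n$, with $m$ fixed. Split $X_i=(Z_i,U_i)$ and $\beta=(\theta^T,\gamma^T)^T$ conformably, where $\theta\in\mathbb R^{d_0}$ is of interest. Given known functions $\mu_{ij}$ with $\mu_{ij}'>0$, define for $\eta\in\mathbb R^m$

$$\mu_i(\eta)=(\mu_{ij}(\eta_j))_{j\le m},\qquad A_i(\eta)=\operatorname{diag}(\mu'_{ij}(\eta_j))_{j\le m}.$$

Let $\beta^*$ be the true coefficient, $\eta_i^*=X_i\beta^*$ and $\epsilon_i=Y_i-\mu_i(\eta_i^*)$. The model is

$$\mathbb E(\epsilon_i\mid X_i)=0,\qquad \mathbb E(\epsilon_{ij}^2\mid X_i)\le C. \tag{2.1}$$

For a fixed number $K$ of symmetric basis matrices $T_1,\dots,T_K$, put

$$B_{ik}(\eta)=A_i^{1/2}(\eta)T_kA_i^{-1/2}(\eta),\qquad \Psi_{ik}(\eta)=B_{ik}(\eta)A_i(\eta).$$

Let $\widehat\beta=(\widehat\theta^T,\widehat\gamma^T)^T$ be an initial estimator. Write $\widehat\eta_i=X_i\widehat\beta$, $\widehat\Psi_{ik}=\Psi_{ik}(\widehat\eta_i)$ and $\Psi_{ik}^*=\Psi_{ik}(\eta_i^*)$. FNL first compute

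$$\widehat W_k\in\operatorname*{argmin}_W\Big[\mathbb E_n\operatorname{tr}\{(Z_i-U_iW)^T\widehat\Psi_{ik}(Z_i-U_iW)\}+\lambda'\sum_{j,\ell}|W_{j\ell}|\Big]. \tag{2.2}$$

The score $\widehat S_i(\theta)\in\mathbb R^{Kd_0}$ stacks the $K$ vectors

$$(Z_i-U_i\widehat W_k)^TB_{ik}(\widehat\eta_i)\{Y_i-\mu_i(Z_i\theta+U_i\widehat\gamma)\}.$$

With $\bar S(\theta)=\mathbb E_n\widehat S_i(\theta)$ and $\widehat{\mathbf C}=\mathbb E_n\widehat S_i(\widehat\theta)\widehat S_i(\widehat\theta)^T$, the QDIF estimator is

$$\widetilde\theta\in\operatorname*{argmin}_{\theta\in\Theta_n}\bar S(\theta)^T\widehat{\mathbf C}^{-1}\bar S(\theta),\qquad \Theta_n=\{\theta:\|\theta-\widehat\theta\|\le cd_0^{-1/2}\}. \tag{2.3}$$

Any measurable choice of minimizers is allowed. We show below that $\widehat{\mathbf C}$ is invertible w.h.p.

The population counterpart of $\widehat W_k$ is the matrix $W_k^*$ determined by

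$$\bar{\mathbb E}\,U_i^T\Psi_{ik}^*V_{ik}=0,\qquad V_{ik}=Z_i-U_iW_k^*. \tag{2.4}$$

Let $S_i^*$ stack the vectors $V_{ik}^TB_{ik}(\eta_i^*)\epsilon_i$. Let $G$, which FNL denote by $\mathbf g_0(\theta^*)$, stack the matrices $G_k=-\bar{\mathbb E}V_{ik}^T\Psi_{ik}^*Z_i$. Finally, put

$$\mathbf C^*=\bar{\mathbb E}S_i^*S_i^{*T},\qquad \Sigma_\theta=(G^T\mathbf C^{*-1}G)^{-1}.$$

### 2.2. The initial estimator

Up to an additive constant, the negative quasi-loglikelihood under working independence is the convex function

$$\mathcal L_n(\beta)=\mathbb E_n\sum_{j=1}^m\int_0^{(X_i\beta)_j}\{\mu_{ij}(t)-Y_{ij}\}\,dt.$$

We take $\widehat\beta$ to minimize $\mathcal L_n(\beta)+\lambda\|\beta\|_1$ and prove its rate in Lemma 3.2. FNL also permit other penalties, provided that the rates in their (2.11) and (2.12) hold. To cover this case, we allow instead any $\widehat\beta$ with

$$\|\widehat\beta-\beta^*\|_1=O_{\mathbb P}(s\delta),\qquad \mathbb E_n\|X_i(\widehat\beta-\beta^*)\|^2=O_{\mathbb P}(s\delta^2), \tag{2.5}$$

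where $s$ is the number of nonzero entries of $\beta^*$.

### 2.3. Theoretical properties

**Assumption 2.1.** $\mathbb E\epsilon_{ij}^8\le C$ and $\|X_i\|_{\max}\le C$.

**Assumption 2.2.** Every column of every $W_k^*$ has at most $s'$ nonzero entries, and $\|U_iW_k^*\|_{\max}\le C$.

**Assumption 2.3.** Each $\mu_{ij}$ has three continuous derivatives. For some constant $\rho>0$, the functions $\mu_{ij}'$, $1/\mu_{ij}'$, $|\mu_{ij}''|$ and $|\mu_{ij}'''|$ are at most $C$ within distance $\rho$ of $\eta_{ij}^*$.

**Assumption 2.4.** The eigenvalues of $T_k$ and $\mathbf C^*$ lie in $[C^{-1},C]$. Moreover, $\bar{\mathbb E}X_i^TX_i\succeq C^{-1}I$ and $\bar{\mathbb E}Z_i^TZ_i\preceq CI$.

The tuning parameters satisfy

$$C_0\delta\le\lambda,\lambda'\lesssim\delta,\qquad 0<c\le c_0, \tag{2.6}$$

where $c$ is fixed, and $C_0,c_0$ depend only on $m$, $K$ and the constants above.

These are FNL's Assumptions 2.1 and 2.3–2.5, with eight moments in place of subexponential tails. Their restricted eigenvalue Assumption 2.2 is not needed. The variance bound in (2.1) holds in their model, where the conditional variance is $\mu'_{ij}(\eta_{ij}^*)$; see also Remark 3.4. We have made three of their conventions explicit.

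First, FNL display the mean of $Y_{ij}$ given the covariates of visit $j$, whereas (2.1) conditions on all of $X_i$. This is the usual implicit requirement for nondiagonal working matrices (Pepe and Anderson (1994)). It centers $S_i^*$, which their proof also needs. For example, take the identity link, $m=2$, $d_0=1$ and $\beta^*=0$. Let $\sigma_{i1},\sigma_{i2}$ and the entries of $X_i$ be independent random signs, and let $Y_i=(Z_{i2}+\sigma_{i1},\sigma_{i2})^T$. The visitwise means are then correct, but the $k$th coordinate of $\mathbb ES_i^*$ is $(T_k)_{21}$.

Second, FNL display the bounds of Assumption 2.3 at $\eta^*_{ij}$ and describe them as smoothness around that point. Since they also bound $\eta_{ij}^*$, the two versions agree by uniform continuity for a common link, or for any fixed finite family of links.

Third, (2.6) gives $\lambda\asymp\lambda'\asymp\delta$ its usual meaning in Lasso theory, namely that the penalty dominates the noise. FNL likewise take $c$ small.

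All errors will be measured by one rate,

$$r_n=\sqrt{\frac{d_0+\bar s\log d}{n}},\qquad \bar s=\max(s,s').$$

**Theorem 2.5.** *Suppose that (2.1), (2.6) and Assumptions 2.1–2.4 hold, and that $d_0+\bar s\log d=o(\sqrt n)$. Then*

$$\widetilde\theta-\theta^*=-\Sigma_\theta G^T\mathbf C^{*-1}\,\mathbb E_nS_i^*+O_{\mathbb P}(\sqrt{d_0}\,r_n^2). \tag{2.7}$$

*In particular, $\|\widetilde\theta-\theta^*\|=O_{\mathbb P}(\sqrt{d_0/n})$.*

The last assertion contains FNL's Theorem 2.7. The main theorem follows as soon as the remainder in (2.7) is $o_{\mathbb P}(n^{-1/2})$.

**Theorem 2.6.** *Suppose that (2.1), (2.6) and Assumptions 2.1–2.4 hold, and that*

$$\sqrt{d_0}\,(d_0+\bar s\log d)=o(\sqrt n). \tag{2.8}$$

*If $d_0\to\infty$, then*

$$\frac{n(\widetilde\theta-\theta^*)^T\Sigma_\theta^{-1}(\widetilde\theta-\theta^*)-d_0}{\sqrt{2d_0}}\rightsquigarrow N(0,1). \tag{2.9}$$

*If $d_0$ is fixed, then*

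$$\sqrt n\,\Sigma_\theta^{-1/2}(\widetilde\theta-\theta^*)\rightsquigarrow N(0,I_{d_0}). \tag{2.10}$$

When $\Sigma_\theta$ does not depend on $n$, (2.10) reads $\sqrt n(\widetilde\theta-\theta^*)\rightsquigarrow N(0,\Sigma_\theta)$. FNL's Theorem 2.8 has the same conclusions under the condition

$$d_0^{3/2}+d_0\sqrt{\bar s\log d}\,\log n+\sqrt{d_0}\,\bar s\log d\,\log n=o(\sqrt n), \tag{2.11}$$

which implies (2.8). Theorem 2.6 therefore covers their theorem in both regimes. The Wald test is justified by the following consequence, in which $\nabla\bar S$ is the $Kd_0\times d_0$ Jacobian.

**Corollary 2.7.** *Let $\widehat\Sigma_\theta^{-1}=\nabla\bar S(\widehat\theta)^T\widehat{\mathbf C}^{-1}\nabla\bar S(\widehat\theta)$. Under the conditions of Theorem 2.6, (2.9) holds with $\widehat\Sigma_\theta$ in place of $\Sigma_\theta$ if $d_0\to\infty$. If $d_0$ is fixed, then $n(\widetilde\theta-\theta^*)^T\widehat\Sigma_\theta^{-1}(\widetilde\theta-\theta^*)\rightsquigarrow\chi^2_{d_0}$.*

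## 3. Technical lemmas and proofs

### 3.1. Technical lemmas

The conditions of Theorem 2.5 are in force throughout. They give

$$\bar s\delta\to0,\qquad \bar s\delta^2\le r_n^2,\qquad d_0/\sqrt n\le\sqrt{d_0}\,r_n\le\sqrt n\,r_n^2\to0.$$

Put $w_i=1+\|\epsilon_i\|$. The first lemma supplies all the concentration we need.

**Lemma 3.1.** *Let $M_i$ be a matrix function of $(X_i,Y_i)$ with $p\le d^3$ entries and $\|M_i\|_{\max}\lesssim w_i^2$. Let $\Delta=\mathbb E_nM_i-\bar{\mathbb E}M_i$. Then $\|\Delta\|=O_{\mathbb P}(\sqrt{p/n})$, and $\|\Delta\|_{\max}\lesssim\delta$ w.h.p.*

*Proof.* Each entry of $\Delta$ has variance $\lesssim1/n$. Summing over the entries gives $\mathbb E\|\Delta\|^2\lesssim p/n$.

Let primes denote an independent copy of the data, let $\sigma_i$ be independent random signs, and put $t=L\delta$ for a constant $L>0$. If an entry of $\Delta$ exceeds $2t$ in absolute value, the same entry of $\Delta'$ is at most $t$ in absolute value with conditional probability at least $1/2$. This holds for large $d$ by Chebyshev's inequality. Since each $M_i-M_i'$ is symmetrically distributed,

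$$\mathbb P(\|\Delta\|_{\max}>2t)\le2\,\mathbb P\{\|\mathbb E_n\sigma_i(M_i-M_i')\|_{\max}>t\}.$$

As $\mathbb Ew_i^8\lesssim1$, Chebyshev's inequality also gives a constant $L_0$ with $\mathbb E_n\|M_i-M_i'\|_{\max}^2\le L_0$ w.h.p. The inequality of Hoeffding (1963) states that, for fixed reals $x_i$,

$$\mathbb P(|\mathbb E_n\sigma_ix_i|>t)\le2\exp\{-nt^2/(2\mathbb E_nx_i^2)\}.$$

Applying it to each entry, conditionally on both samples, gives $\mathbb P(\|\Delta\|_{\max}>2t)\le4d^{3-L^2/(2L_0)}+o(1)$. Take $L^2=8L_0$. □

Apply the lemma to $w_i^2X_i^TX_i$ and $X_i^TX_i$, and use $|h^T\Delta h|\le\|\Delta\|_{\max}\|h\|_1^2$. Since $\mathbb E(w_i^2\mid X_i)\lesssim1$ and $\bar{\mathbb E}X_i^TX_i\succeq C^{-1}I$, we obtain w.h.p., for all $h\in\mathbb R^d$,

$$\begin{aligned}\|h\|^2+\mathbb E_nw_i^2\|X_ih\|^2&\lesssim h^T(\bar{\mathbb E}X_i^TX_i)h+\delta\|h\|_1^2\\&\lesssim\mathbb E_n\|X_ih\|^2+\delta\|h\|_1^2.\end{aligned} \tag{3.1}$$

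Index the $Kd_0$ coordinates of the score by $a=(k,\ell)$. Let $v_{ia}$ be the $\ell$th column of $V_{ik}$, so that $\|v_{ia}\|\lesssim1$. Let $b_a,h_a\in\mathbb R^d$ be the $\ell$th columns of $W_k^*$ and $\widehat W_k-W_k^*$, each preceded by $d_0$ zeros. The $\ell$th column of $Z_i-U_i\widehat W_k$ is then $v_{ia}-X_ih_a$. Put

$$h_0=\widehat\beta-\beta^*,\qquad D(h)=\mathbb E_n\|X_ih\|^2+\delta\|h\|_1.$$

**Lemma 3.2.** $D(h_0)+\max_aD(h_a)=O_{\mathbb P}(\bar s\delta^2)$.

*Proof.* We begin with a deterministic consequence of (3.1). Suppose that $b$ has at most $\bar s$ nonzero entries, $\nu\asymp\delta$, $R\ge0$, and for a constant $\kappa>0$,

$$\kappa\,\mathbb E_n\|X_ih\|^2+\nu(\|b+h\|_1-\|b\|_1)\le\tfrac12\nu\|h\|_1+R. \tag{3.2}$$

Sparsity gives $\|b+h\|_1-\|b\|_1\ge\|h\|_1-2\sqrt{\bar s}\|h\|$. Also, (3.1) gives $\|h\|\lesssim D(h)^{1/2}+\delta^{-1/2}D(h)$. Hence

$$D(h)\lesssim\sqrt{\bar s}\,\delta\|h\|+R\lesssim\sqrt{\bar s}\,\delta D(h)^{1/2}+\sqrt{\bar s\delta}\,D(h)+R.$$

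Since $\bar s\delta\to0$, for large $n$ this yields

$$D(h)\lesssim\bar s\delta^2+R. \tag{3.3}$$

It remains to verify (3.2) for each estimator. By Lemma 3.1, (2.1) and (2.4), if $C_0$ is large enough then w.h.p.

$$\|\mathbb E_nX_i^T\epsilon_i\|_{\max}\le\lambda/2,\qquad \max_k\|\mathbb E_nU_i^T\Psi_{ik}^*V_{ik}\|_{\max}\le\lambda'/4. \tag{3.4}$$

Under (2.5) there is nothing to prove for $h_0$. For the Lasso, choose a constant $\rho'>0$ such that $\|h\|_1\le\rho'$ implies $\|X_ih\|_{\max}\le\rho$. Let $h=th_0$, where $t\in(0,1]$ is maximal subject to $\|h\|_1\le\rho'$. By convexity, the penalized loss at $\beta^*+h$ is at most its value at $\beta^*$. By Taylor's formula and Assumption 2.3,

$$\mathcal L_n(\beta^*+h)-\mathcal L_n(\beta^*)\ge-h^T\mathbb E_nX_i^T\epsilon_i+\kappa\,\mathbb E_n\|X_ih\|^2.$$

Thus (3.2) holds with $b=\beta^*$, $\nu=\lambda$ and $R=0$. Now (3.3) gives $\|h\|_1\lesssim\bar s\delta\to0$, which forces $t=1$ for large $n$. This proves the claim for $h_0$.

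In either case, w.h.p. $\max_i\|X_ih_0\|_{\max}\le\rho$. Then $\widehat\Psi_{ik}\succeq C^{-1}I$ and $\|\widehat\Psi_{ik}-\Psi_{ik}^*\|\lesssim\|X_ih_0\|$. Problem (2.2) separates over columns. Comparing its $\ell$th column with that of $W_k^*$ and using (3.4), we get

$$\begin{aligned}&\mathbb E_n(X_ih_a)^T\widehat\Psi_{ik}X_ih_a+\lambda'(\|b_a+h_a\|_1-\|b_a\|_1)\\&\qquad\le2\,\mathbb E_n(X_ih_a)^T\widehat\Psi_{ik}v_{ia}\le\tfrac12\lambda'\|h_a\|_1+C\,\mathbb E_n\|X_ih_a\|\|X_ih_0\|.\end{aligned}$$

Young's inequality on the last term gives (3.2) with $R\lesssim D(h_0)$, simultaneously for all $a$. Apply (3.3). □

In particular, all these errors have $\ell_1$ norm $O_{\mathbb P}(\bar s\delta)=o_{\mathbb P}(1)$, uniformly. Substituting in (3.1) gives

$$\max_{h\in\{h_0\}\cup\{h_a\}}\big\{\delta\|h\|_1+\|h\|^2+\mathbb E_nw_i^2\|X_ih\|^2\big\}=O_{\mathbb P}(r_n^2). \tag{3.5}$$

The last lemma is the expansion at the initial estimator.

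**Lemma 3.3.** *We have*

$$\bar S(\widehat\theta)=\mathbb E_nS_i^*+G(\widehat\theta-\theta^*)+O_{\mathbb P}(\sqrt{d_0}\,r_n^2), \tag{3.6}$$

$$\widehat{\mathbf C}=\mathbf C^*+O_{\mathbb P}(\sqrt{d_0}\,r_n). \tag{3.7}$$

*Moreover, w.h.p. and uniformly over $\theta\in\Theta_n$, with $C$ not depending on the tuning parameters,*

$$\|\nabla\bar S(\theta)-G\|\le O_{\mathbb P}(\sqrt{d_0}\,r_n)+C\sqrt{d_0}\,\|\theta-\widehat\theta\|. \tag{3.8}$$

*Proof.* W.h.p., all entries of all $X_ih_0$ and $X_ih_a$ are at most $\rho/2$ in absolute value. If $c_0$ is small, then also $\|Z_i(\theta-\widehat\theta)\|_{\max}\le Cc\le\rho/2$ on $\Theta_n$. For $x,y\in\mathbb R^m$ and $a=(k,\ell)$, define

$$f_{ia}(x,y)=(v_{ia}-y)^TB_{ik}(\eta_i^*+x)\{Y_i-\mu_i(\eta_i^*+x)\}.$$

Then $S_{ia}^*=f_{ia}(0,0)$ and $\widehat S_{ia}(\widehat\theta)=f_{ia}(X_ih_0,X_ih_a)$. By Assumption 2.3, the first and second derivatives of $f_{ia}$ are $O(w_i)$ when $\|x\|_{\max},\|y\|_{\max}\le\rho$.

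*The score.* Taylor's formula gives

$$\widehat S_{ia}(\widehat\theta)-S_{ia}^*=P_{ia}h_0+Q_{ia}h_a+O\big(w_i\|X_ih_0\|^2+w_i\|X_ih_a\|^2\big),$$

with the row vectors $P_{ia}=\partial_xf_{ia}(0,0)X_i$ and $Q_{ia}=\partial_yf_{ia}(0,0)X_i$. Their entries are $O(w_i)$. Given $X_i$, both $Q_{ia}$ and $P_{ia}+v_{ia}^T\Psi_{ik}^*X_i$ are linear in $\epsilon_i$. So (2.1) and (2.4) give

$$\bar{\mathbb E}Q_{ia}=0,\qquad \bar{\mathbb E}P_{ia}=(G_{a\cdot},0),$$

where $G_{a\cdot}$ is row $a$ of $G$. Average the expansion over $i$. By Lemma 3.1, w.h.p. replacing $\mathbb E_nP_{ia}$ and $\mathbb E_nQ_{ia}$ by these means costs at most $C\delta(\|h_0\|_1+\|h_a\|_1)$ for every $a$. By (3.5), the total error is $O_{\mathbb P}(r_n^2)$ uniformly over the $Kd_0$ coordinates. This proves (3.6).

*The weight matrix.* The bound on the first derivatives and (3.5) give

$$e^2:=\mathbb E_n\|\widehat S_i(\widehat\theta)-S_i^*\|^2\lesssim\sum_a\mathbb E_nw_i^2(\|X_ih_0\|^2+\|X_ih_a\|^2)=O_{\mathbb P}(d_0r_n^2).$$

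By Lemma 3.1, $\mathbf C_n:=\mathbb E_nS_i^*S_i^{*T}=\mathbf C^*+O_{\mathbb P}(d_0/\sqrt n)$. By the Cauchy–Schwarz inequality, $\|\widehat{\mathbf C}-\mathbf C_n\|\le2\|\mathbf C_n\|^{1/2}e+e^2$. This proves (3.7).

*The Jacobian.* Row $a$ of $\nabla\bar S(\theta)$ is

$$-\mathbb E_n\big[(v_{ia}-X_ih_a)^TB_{ik}(\widehat\eta_i)A_i\{\widehat\eta_i+Z_i(\theta-\widehat\theta)\}\big]Z_i.$$

By Assumption 2.3, the bracket differs in norm from $v_{ia}^T\Psi_{ik}^*$ by at most

$$C\big(\|X_ih_0\|+\|X_ih_a\|+\|Z_i(\theta-\widehat\theta)\|\big).$$

Lemma 3.1 gives $\|\mathbb E_nZ_i^TZ_i\|\lesssim1$ w.h.p. By the Cauchy–Schwarz inequality and (3.5), the row is therefore within $O_{\mathbb P}(r_n)+C\|\theta-\widehat\theta\|$ of $-\mathbb E_nv_{ia}^T\Psi_{ik}^*Z_i$, uniformly in $a$ and $\theta$. Passing from rows to the whole matrix costs a factor $\sqrt{Kd_0}$. Finally, the matrix with rows $-\mathbb E_nv_{ia}^T\Psi_{ik}^*Z_i$ is $G+O_{\mathbb P}(d_0/\sqrt n)$ by Lemma 3.1. This proves (3.8). □

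### 3.2. Proof of main results

**Proof of Theorem 2.5.** By (2.4),

$$-G_k=\bar{\mathbb E}V_{ik}^T\Psi_{ik}^*V_{ik}\preceq\bar{\mathbb E}Z_i^T\Psi_{ik}^*Z_i\preceq CI.$$

For $u\in\mathbb R^{d_0}$ we have $V_{ik}u=X_ib$ with $b=(u^T,-(W_k^*u)^T)^T$. Since $\|b\|\ge\|u\|$, Assumptions 2.3 and 2.4 give $-G_k\succeq C^{-1}I$. So the singular values of $G$ and $\Sigma_\theta$ are bounded above and away from zero. By (3.7), the same holds w.h.p. for $\widehat{\mathbf C}$.

We have $\mathbb E\|\mathbb E_nS_i^*\|^2=\operatorname{tr}(\mathbf C^*)/n\lesssim d_0/n$, and $\widehat\theta-\theta^*=O_{\mathbb P}(r_n)$ by (3.5). Hence (3.6) gives $\bar S(\widehat\theta)=O_{\mathbb P}(r_n)$. Because $\widehat\theta$ is feasible in (2.3), also

$$\bar S(\widetilde\theta)=O_{\mathbb P}(r_n). \tag{3.9}$$

Let $J$ be the average of $\nabla\bar S$ over the segment from $\widehat\theta$ to $\widetilde\theta$, so that

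$$\bar S(\widetilde\theta)-\bar S(\widehat\theta)=J(\widetilde\theta-\widehat\theta). \tag{3.10}$$

By (3.8), $\|J-G\|\le Cc+o_{\mathbb P}(1)$. If $c_0$ is small, the least singular value of $J$ is thus bounded away from zero w.h.p. It follows that

$$\widetilde\theta-\widehat\theta=O_{\mathbb P}(r_n)=o_{\mathbb P}(d_0^{-1/2}).$$

This has two consequences. By (3.8), both $J$ and $\nabla\bar S(\widetilde\theta)$ equal $G+O_{\mathbb P}(\sqrt{d_0}r_n)$. Also, w.h.p. $\widetilde\theta$ is interior to $\Theta_n$, so that $\nabla\bar S(\widetilde\theta)^T\widehat{\mathbf C}^{-1}\bar S(\widetilde\theta)=0$. With (3.7) and (3.9), this gives

$$G^T\mathbf C^{*-1}\bar S(\widetilde\theta)=O_{\mathbb P}(\sqrt{d_0}\,r_n^2).$$

On the other hand, adding (3.6) and (3.10) gives

$$\bar S(\widetilde\theta)=\mathbb E_nS_i^*+G(\widetilde\theta-\theta^*)+O_{\mathbb P}(\sqrt{d_0}\,r_n^2).$$

Multiplying by $\Sigma_\theta G^T\mathbf C^{*-1}$ yields (2.7). The rate follows because $r_n^2=o(n^{-1/2})$. □

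**Proof of Theorem 2.6.** Put

$$\tau_n=\sqrt n\,\Sigma_\theta^{-1/2}(\widetilde\theta-\theta^*),\qquad \zeta_i=-n^{-1/2}\Sigma_\theta^{1/2}G^T\mathbf C^{*-1}S_i^*.$$

Condition (2.8) says that $\sqrt{nd_0}\,r_n^2\to0$, so $\tau_n=\sum_i\zeta_i+o_{\mathbb P}(1)$ by (2.7). The $\zeta_i$ are independent and centered, their covariances sum to $I_{d_0}$, and $\|\zeta_i\|\lesssim\sqrt{d_0/n}\,w_i$.

Take $g_i\sim N(0,\operatorname{Cov}\zeta_i)$, independent of each other and of the data. Then $g=\sum_ig_i\sim N(0,I_{d_0})$. Since $\mathbb E\|g_i\|^4\le3(\mathbb E\|\zeta_i\|^2)^2$, both $\mathbb E\|\zeta_i\|^3$ and $\mathbb E\|g_i\|^3$ are $\lesssim(d_0/n)^{3/2}$.

Let $F=F_n:\mathbb R^{d_0}\to\mathbb R$ be smooth. Suppose that $F$ and its first three derivatives along unit directions are bounded uniformly in $n$. Put $H_i=\sum_{j<i}g_j+\sum_{j>i}\zeta_j$, so that

$$\mathbb EF\Big(\sum_i\zeta_i\Big)-\mathbb EF(g)=\sum_i\mathbb E\{F(H_i+\zeta_i)-F(H_i+g_i)\}.$$

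Expand each term about $H_i$, which is independent of $\zeta_i$ and $g_i$. The terms of order at most two cancel in expectation. The remainders sum to $O(d_0^{3/2}/\sqrt n)$, which tends to zero by (2.8). As $F$ is uniformly bounded and Lipschitz, we conclude that

$$\mathbb EF(\tau_n)-\mathbb EF(g)\to0. \tag{3.11}$$

For fixed $d_0$, every smooth compactly supported $F$ is admissible. These functions determine weak convergence to a probability law, so (2.10) follows.

For $d_0\to\infty$, let $q(x)=(\|x\|^2-d_0)/\sqrt{2d_0}$ and $F=\varphi\circ q$, where $\varphi:\mathbb R\to\mathbb R$ is smooth and compactly supported. Along a unit vector $u$, the first three derivatives of $q$ are $\sqrt{2/d_0}\,x^Tu$, $\sqrt{2/d_0}$ and $0$. They are bounded on the support of $F$, where $\|x\|^2\lesssim d_0$. Hence (3.11) applies and gives $\mathbb E\varphi(q(\tau_n))-\mathbb E\varphi(q(g))\to0$. Now $q(g)$ is the standardized sum of $d_0$ independent $\chi_1^2$ variables, so $q(g)\rightsquigarrow N(0,1)$ by the classical central limit theorem. Therefore $q(\tau_n)\rightsquigarrow N(0,1)$, which is (2.9). □

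**Proof of Corollary 2.7.** By (3.7) and (3.8), $\widehat\Sigma_\theta^{-1}-\Sigma_\theta^{-1}=O_{\mathbb P}(\sqrt{d_0}r_n)$. Since $n\|\widetilde\theta-\theta^*\|^2=O_{\mathbb P}(d_0)$, the substitution changes the quadratic form by $O_{\mathbb P}(d_0^{3/2}r_n)$. This is $o_{\mathbb P}(\sqrt{d_0})$, because $d_0r_n\le\sqrt{nd_0}\,r_n^2\to0$. □

**Remark 3.4.** Under FNL's subexponential tails and growth condition (2.11), the variance bound in (2.1) can be omitted from Theorem 2.6. It was used only for the weighted term in (3.1) and (3.5), which Lemma 3.2 does not need. Using $\max_iw_i=O_{\mathbb P}(\log n)$ instead, the errors in (3.6) and (3.7) become

$$O_{\mathbb P}(\sqrt{d_0}\,\bar s\delta^2\log n)\quad\text{and}\quad O_{\mathbb P}(d_0/\sqrt n+\sqrt{d_0\bar s}\,\delta\log n),$$

while (3.8) is unchanged. By (2.11), the first error and $r_n$ times the second are $o_{\mathbb P}(n^{-1/2})$. The proof of Theorem 2.5 then gives (2.7) with remainder $o_{\mathbb P}(n^{-1/2})$, and the proof of Theorem 2.6 applies as written.

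## References

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D., HANSEN, C. and KATO, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

BENTKUS, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

BÜHLMANN, P. and VAN DE GEER, S. (2011). *Statistics for High-Dimensional Data*. Springer, Heidelberg.

CHERNOZHUKOV, V., HANSEN, C. and SPINDLER, M. (2015). Valid post-selection and post-regularization inference: An elementary, general approach. *Annu. Rev. Econ.* **7** 649–688.

FANG, E. X., NING, Y. and LI, R. (2020). Test of significance for high-dimensional longitudinal data. *Ann. Statist.* **48** 2622–2645.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HUEY, N. W. (2025). High-dimensional longitudinal inference via a de-sparsified Dantzig-selector. arXiv:2508.07498.

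LIANG, K. Y. and ZEGER, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

NEGAHBAN, S. N., RAVIKUMAR, P., WAINWRIGHT, M. J. and YU, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* **27** 538–557.

NEYKOV, M., NING, Y., LIU, J. S. and LIU, H. (2018). A unified theory of confidence regions and testing for high-dimensional estimating equations. *Statist. Sci.* **33** 427–443.

NEYMAN, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics: The Harald Cramér Volume* 213–234. Wiley, New York.

NING, Y. and LIU, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* **45** 158–195.

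PAKES, A. and POLLARD, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57** 1027–1057.

PEPE, M. S. and ANDERSON, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* **23** 939–951.

POLLARD, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

POUZO, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. *Electron. J. Stat.* **9** 3046–3097.

QU, A., LINDSAY, B. G. and LI, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87** 823–836.

VAN DE GEER, S., BÜHLMANN, P., RITOV, Y. and DEZEURE, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* **42** 1166–1202.

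VAN DE GEER, S. and MÜLLER, P. (2012). Quasi-likelihood and/or robust estimation in high dimensions. *Statist. Sci.* **27** 469–480.

XIA, L. and SHOJAIE, A. (2022). Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

XU, M., ZHANG, D. and WU, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

ZHANG, C.-H. and ZHANG, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76** 217–242.
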